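# How Many Oscillators Can Be Left Free? Worst-Case Input Selection in Signed Kuramoto Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinning some oscillators to a reference signal is a standard way to synchronize a Kuramoto network. In this paper we study how many oscillators can be left free in the worst case. We consider $n$ oscillators with equal natural frequencies, each influenced by at least one other. We require frequency synchronization from every initial state, and convergence to one fixed state from almost every initial state. If all inputs have the same phase, a signed undirected network can require $n-1$ inputs. If each input may be held at phase $0$ or $\pi$, then every signed undirected network can be synchronized with a constant fraction of its oscillators left free. For signed directed networks with such inputs, the worst-case number of free oscillators is $\Theta(n^{2/3})$, where the upper bound uses the requirement on every initial state. For undirected networks, not necessarily connected, with only positive or only negative couplings, this number is exactly $\lceil n/2\rceil$ or $\lceil n/3\rceil$, respectively.

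## I. Introduction

Networks of coupled oscillators describe power grids, neural populations and many other systems whose operation depends on synchronization. The Kuramoto model is the usual setting for their analysis [3], [4]. Even when all natural frequencies are equal, a Kuramoto network may fail to synchronize. Negative couplings create competing stable states, and directed couplings allow motion that never settles.

One remedy is to pin a set of oscillators, called inputs, to a reference phase. Sahabandu, Clark, Bushnell and Poovendran [1] posed the problem of selecting a minimum input set in a signed directed network, with all inputs held at one constant phase.

Pinning every oscillator always works, so the problem raises two basic questions. First, how many oscillators can be left free, whatever the couplings are? Second, what is lost by giving all inputs the same phase?

We answer these questions for networks with equal natural frequencies in which every node is influenced by some other node. We compare *identical* inputs, all at phase $0$, with *binary* inputs, each at phase $0$ or $\pi$. Synchronization means that the frequencies lock to the inputs from every initial state, and that almost all initial states lead to the same limit. The table gives the number of oscillators that can be left free in the worst network on $n\ge3$ nodes. The networks need not be connected.

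| Couplings | Identical inputs | Binary inputs |
|---|---|---|
| undirected, positive | $\lceil n/2\rceil$ | $\lceil n/2\rceil$ |
| undirected, negative | $\lceil n/3\rceil$ | $\lceil n/3\rceil$ |
| directed, one sign | $\Theta(n)$ | $\Theta(n)$ |
| undirected, signed | at most $1$ | $\Theta(n)$ |
| directed, signed | at most $1$ | $\Theta(n^{2/3})$ |

Thus, with binary inputs, mixed signs alone or directions alone cost a constant factor. Together they cost a factor $n^{1/3}$. The contributions are as follows.

- We derive a spectral condition for synchronization of a pinned undirected network, and find the exact worst case for undirected couplings of one sign.
- We prove that binary inputs can leave a constant fraction of any signed undirected network free, with no bound on the degrees or the weights. The proof yields a selection algorithm.
- We prove that $n^{2/3}$ is the exact order for signed directed networks with binary inputs. The upper bound relies on exceptional initial states.
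- We exhibit a network that needs $n-1$ identical inputs, while two binary inputs suffice.

Section II reviews related work, and Section III collects preliminaries. Section IV states the problem. Section V proves the bounds, and Section VI gives the algorithm. Section VII compares identical and binary inputs on an example. Section VIII concludes.

## II. Related Work

Synchronization to a pacemaker was studied in [5]. Submodular input selection was developed in [2] for positive couplings and in [1] for signed couplings. The optimality bounds in these two papers are relative to the smallest set satisfying a sufficient condition, and that set can be the whole network. The condition in [1] asks that a matrix indexed by the edges entering free nodes have a positive definite symmetric part. Two edges entering the same node give proportional columns, so the condition forces every node with two or more in-neighbors to be an input. Signed acyclic networks and signed oriented cycles were analyzed in [6]. We know of no earlier worst-case bounds on the number of inputs for general signed networks.

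For undirected networks without inputs, spurious stable states are excluded by testing the Hessian of the energy, as in [7]. The minimum degree that forces synchronization of an unweighted graph was recently determined [10]. For signed weights, Rakoto Endor and Waldspurger [8] and McRae [9] proved that a Laplacian condition number below $2$ suffices, and that $2$ is optimal. Merging the inputs into one heavily weighted node turns the result of [9] into Theorem 1 below, with $1/3$ in place of $1/\sqrt3$. Theorem 1 therefore raises the admissible condition number to $2+\sqrt3$ for pinned networks. These earlier results concern networks that are already dense or well conditioned. Here the network is arbitrary, and the inputs have to create the good conditioning.

Several tools come from other areas. Lemma 4 is a theorem of Bourgain and Tzafriri [11], made algorithmic for Hermitian matrices in [12]. We include a short proof to obtain explicit constants. Determinants were used for a related selection problem in [14]. Lemma 3 combines a logarithmic semidefinite relaxation, as in [16], with diagonal factorization [13] and Gaussian rounding [15]. We also use the partition argument of Lovász [17] and rounding at a vertex of a polytope, as in [18]. It is well known that couplings of opposite signs can sustain oscillations [19].

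## III. Notation and Preliminaries

### A. Notation

For a matrix $A$, we write $A_{I,J}$ for the submatrix with rows $I$ and columns $J$, and $A_I=A_{I,I}$. The Euclidean norm and the associated operator norm are both written $\|\cdot\|$. Products of vectors are taken entrywise, and $\mathrm i$ is the imaginary unit. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Phases lie in $\mathbb R/2\pi\mathbb Z$. A state is *binary* if all its phases are $0$ or $\pi$.

### B. Convergence and Random Matrices

An equilibrium is *linearly unstable* if its Jacobian has an eigenvalue with positive real part. We use three standard results.

**Proposition 1** ([20]). *Every trajectory of the gradient flow of a real analytic function on a torus converges to a critical point.*

**Proposition 2** ([21], applied to the time-one map). *For a smooth vector field on a torus, the initial states whose trajectories converge to linearly unstable equilibria form a set of measure zero.*

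**Proposition 3** ([22], Theorem 4.4.5). *There is an absolute constant $C_1$ such that an $n\times n$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C_1\sqrt n$ with probability at least $1-2e^{-n}$.*

## IV. Problem Formulation

A *network* on $V=\{1,\dots,n\}$ is a real matrix $K$ with zero diagonal and no zero row. The entry $K_{ij}$ is the influence of node $j$ on node $i$. The network is *undirected* if $K$ is symmetric, while a *directed* network is subject to no such restriction. All natural frequencies are equal, and we set them to zero by passing to a rotating frame.

The inputs are a set $S\subseteq V$ together with signs $\sigma_j\in\{\pm1\}$ for $j\in S$. Input $j$ is held at phase $0$ if $\sigma_j=1$, and at phase $\pi$ otherwise. The inputs are *identical* if all $\sigma_j=1$, which is the model of [1]. The nodes of $T=V\setminus S$ are *free* and obey

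$$\dot\theta_i=-h_i\sin\theta_i-\sum_{j\in T}K_{ij}\sin(\theta_i-\theta_j),\qquad h_i=\sum_{j\in S}K_{ij}\sigma_j. \tag{1}$$

We call $h_i$ the *field* at node $i$.

**Definition 1.** The inputs *synchronize* the network if

- (a) $\dot\theta(t)\to0$ for every initial state, and
- (b) there is a state $\theta^*$ such that $\theta(t)\to\theta^*$ for almost every initial state.

Condition (a) is the frequency synchronization sought in [1]. Condition (b) says that the inputs determine the outcome.

**Definition 2.** Let $\phi_1(K)$ be the largest number of free nodes left by synchronizing identical inputs. Let $\phi_2(K)\ge\phi_1(K)$ be the same quantity for binary inputs.

**Problems studied:** Find the smallest possible values of $\phi_1$ and $\phi_2$ for (i) couplings of one sign (Section V-B), (ii) signed undirected networks (Sections V-C and VII), and (iii) signed directed networks (Section V-D).

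*Switching* a free node $i$ means replacing $\theta_i$ by $\theta_i+\pi$. This changes the signs of $h_i$ and of row and column $i$ of $K_T$, and it preserves Definition 1. If $K$ is symmetric, then (1) is the flow $\dot\theta=-\nabla E$ of the energy

$$E(\theta)=-\sum_{i\in T}h_i\cos\theta_i-\frac12\sum_{i,j\in T}K_{ij}\cos(\theta_i-\theta_j).$$

**Lemma 1.** *Let $K$ be symmetric.*

1. *If the inputs synchronize the network, then $\theta^*$ is binary and minimizes $E$, and every connected component contains an input.*
2. *If $E$ has only one critical point with positive semidefinite Hessian, then the inputs synchronize the network.*

*Proof.* By (b), every measure-preserving symmetry of (1) fixes $\theta^*$. The reflection $\theta\mapsto-\theta$ is such a symmetry, so $\theta^*$ is binary. Rotating a component without inputs would be a symmetry with no fixed point. For each $\varepsilon>0$, the open set $\{E<\min E+\varepsilon\}$ contains a state attracted to $\theta^*$, so $E(\theta^*)=\min E$. Part 2 follows from Propositions 1 and 2. ∎

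## V. Analytical Framework for Bounding the Number of Inputs

We first give two sufficient conditions for synchronization. We then treat settings (i)–(iii) in turn.

### A. Sufficient conditions for synchronization

The first condition compares the fields with the couplings through a spectral radius, so it benefits from cancellation between signs.

**Theorem 1.** *Let $K$ be symmetric, and let $\sigma\in\{\pm1\}^n$ extend the input signs. Suppose that $d_i=\sigma_i(K\sigma)_i>0$ for all $i\in T$, and put $\Delta=\operatorname{diag}(d_i)_{i\in T}$. If the spectral radius $\rho$ of $\Delta^{-1}K_T$ is less than $1/\sqrt3$, then the inputs synchronize the network, with $\cos\theta_i^*=\sigma_i$.*

*Proof.* After switching, we may assume that $\sigma_i=1$ on $T$. Put $L=\Delta-K_T$. Then $L\mathbf 1=h$ and

$$(1-\rho)\Delta\preceq L\preceq(1+\rho)\Delta. \tag{2}$$

For complex vectors write $\langle u,v\rangle=\operatorname{Re}(u^*Lv)$. Let $z=e^{\mathrm i\theta}$, $a=z-\mathbf 1$ and $b=za$. Up to a constant, $E=\frac12\langle a,a\rangle$. Its first and second derivatives in a real direction $x$ are

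$$\langle \mathrm izx,a\rangle\qquad\text{and}\qquad\langle zx,zx\rangle-\langle zx^2,a\rangle .$$

Since $z\bar a=-a$, we have

$$z\operatorname{Re}a=\tfrac12(b-a),\qquad \mathrm iz\operatorname{Im}a=\tfrac12(b+a),\qquad z|a|^2=a-b.$$

Let $\theta$ be a critical point with positive semidefinite Hessian. Put $\alpha=\langle a,a\rangle$ and $\beta=\langle b,b\rangle$. The first derivative in the direction $\operatorname{Im}a$ vanishes, which gives $\langle a,b\rangle=-\alpha$. Adding the second derivatives in the directions $\operatorname{Re}a$ and $\operatorname{Im}a$ gives

$$0\le\tfrac12(\alpha+\beta)-\langle a-b,a\rangle=\tfrac12(\beta-3\alpha).$$

Let $\tau=2-\sqrt3$, so that $\tau^2+1=4\tau$. Set $u=a+\tau b$ and $v=b+\tau a$. Expanding,

$$\tau\langle v,v\rangle-\langle u,u\rangle=\tau(1-\tau)(\beta-3\alpha)\ge0.$$

Moreover $|u_i|=|v_i|$, because $|1+\tau z_i|=|z_i+\tau|$. Hence (2) yields

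$$(1-\rho)\,u^*\Delta u\le\tau(1+\rho)\,u^*\Delta u.$$

The hypothesis $\rho<1/\sqrt3$ is equivalent to $\tau(1+\rho)<1-\rho$, so $u=0$. Since $u_i=a_i(1+\tau z_i)$ and $\tau<1$, we get $\theta=0$. Lemma 1 completes the proof. ∎

The second condition uses absolute values and also covers directed networks. Write $k_i=\sum_{j\in T}|K_{ij}|$.

**Lemma 2.** *The inputs synchronize the network if $|h_i|>2k_i$ for all $i\in T$. If $K$ is symmetric, it suffices that $h_i\neq0$ and $|h_i|\ge2k_i$ for all $i\in T$.*

*Proof.* After switching, all $h_i$ are positive. Write $\dot\theta_i=-p_i\sin\theta_i+q_i\cos\theta_i$, where

$$p_i=h_i+\sum_{j\in T}K_{ij}\cos\theta_j\ge\max\{k_i,h_i/2\}>0,\qquad q_i=\sum_{j\in T}K_{ij}\sin\theta_j .$$

Wherever $\cos\theta_i=0$, its time derivative is $p_i>0$. So along any trajectory, $\cos\theta_i$ eventually has constant sign. The $\omega$-limit set $\Lambda$ of the trajectory therefore lies in $\{\cos\theta_i\ge0\}$ or in $\{\cos\theta_i\le0\}$. As $\Lambda$ is invariant in both time directions, it contains no point with $\cos\theta_i=0$.

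Choose a point of $\Lambda$ and an index $i$ that maximize $s=|\sin\theta_i|$. Suppose that $s>0$. The orbit through this point stays in $\Lambda$, so maximality gives $\dot\theta_i=0$. Then

$$p_is=|q_i|\,|\cos\theta_i|\le k_is\,|\cos\theta_i|<p_is,$$

a contradiction. Thus $\Lambda$ consists of binary states. It is connected, so the trajectory converges, and (a) holds.

At a binary state the Jacobian $J$ has $J_{ii}=-p_i\cos\theta_i$ and $|J_{ij}|=|K_{ij}|$ for $j\ne i$. If the state is not $0$, some $J_{ii}$ is positive. For symmetric $K$ this gives a positive eigenvalue. Under the strict hypothesis we have $p_i>k_i$. The Gershgorin discs then avoid the imaginary axis and at least one lies to its right, so the state is again linearly unstable. Proposition 2 gives (b). ∎

### B. Couplings of one sign

**Theorem 2.** *Let $n\ge2$.*

1. *If $K$ is symmetric with nonnegative entries, then $\phi_1(K)\ge\lceil n/2\rceil$.*
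2. *If $K$ is symmetric with nonpositive entries, then $\phi_1(K)\ge\lceil n/3\rceil$.*
3. *If the nonzero entries in each row of $K$ have one sign, then $\phi_1(K)\ge n/12$.*

*In cases 1 and 2, some network on $n$ nodes has $\phi_2(K)$ equal to the bound.*

*Proof.* Let $D_i=\sum_j|K_{ij}|$. For symmetric $K$, partition $V$ into $r$ classes so as to minimize the total absolute weight inside the classes. Each node $i$ has weight at most $D_i/r$ to its own class, since otherwise moving it would lower the total. Let $T$ be a largest class.

In case 1 take $r=2$. The row sums of $\Delta^{-1}K_T$ are at most $1/2$, so Theorem 1 applies with $\sigma=\mathbf 1$. In case 2 take $r=3$. Then $|h_i|\ge2D_i/3\ge2k_i$, so Lemma 2 applies.

In case 3, mark each node independently with probability $1/6$. Let $T$ consist of the marked nodes $i$ that receive absolute weight less than $D_i/3$ from marked nodes. By Markov's inequality, $\mathbb E|T|\ge n/12$. Lemma 2 applies to $T$.

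For equality in case 1, take a network with $\lfloor n/2\rfloor$ components. Each needs an input by Lemma 1. For case 2, take $\lceil n/3\rceil$ components, each a triangle or an edge, with weights $-1$. An edge has at most one free node. The energy of a triangle is $\frac12|e^{\mathrm i\theta_1}+e^{\mathrm i\theta_2}+e^{\mathrm i\theta_3}|^2$ up to a constant. With two or more free nodes its minimum is $0$, which no binary state attains. By Lemma 1, a triangle also has at most one free node. ∎

### C. Signed couplings: Undirected case

With mixed signs, the contributions of the inputs to a field can cancel. Section VII shows that identical inputs may then be unable to leave even two nodes free. Binary inputs remove this obstruction.

**Theorem 3.** *Every undirected network satisfies $\phi_2(K)\ge10^{-6}n$.*

The proof needs two lemmas. The difficulty is to choose input signs that make many fields comparable with an operator norm of the couplings. Independent random signs do not achieve this: on the complete graph they give fields of order $\sqrt n$, against a norm of order $n$. The rows of $K$ may also have very different scales. Lemma 3 handles both issues, and it will be used again for directed networks.

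**Lemma 3.** *Let $G$ be a real $N\times n$ matrix with no zero row. There are numbers $r_1,\dots,r_N>0$ and $\mu_1,\dots,\mu_n\ge0$, with $\sum_j\mu_j=N$, such that $A=\operatorname{diag}(r)^{-1}G$ has the following properties.*

1. *$\|Ax\|^2\le\sum_j\mu_jx_j^2$ for all $x\in\mathbb R^n$.*
2. *For every set $I$ of at least $N/2$ rows, there is $\sigma\in\{\pm1\}^n$ such that $|(A\sigma)_i|\ge1/2$ for at least $N/300$ indices $i\in I$.*

*Proof.* Let $Y$ maximize $\sum_i\log(GYG^\top)_{ii}$ over the $n\times n$ correlation matrices. A maximizer exists, because this set is compact and the objective is finite at the identity. Put $r_i^2=(GYG^\top)_{ii}$, so that $(AYA^\top)_{ii}=1$.

Differentiating the objective toward any correlation matrix $Y'$ gives $\operatorname{tr}(A^\top AY')\le N$, with equality at $Y'=Y$. The dual of the program $\max_{Y'}\operatorname{tr}(A^\top AY')$ is

$$\min\Big\{\sum_j\mu_j:\ \operatorname{diag}(\mu)\succeq A^\top A\Big\}.$$

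The identity is strictly feasible for the primal program, so the dual minimum is attained and equals $N$. This proves part 1.

Let $g$ be a centered Gaussian vector with covariance $Y$, and put $\sigma=\operatorname{sign}g$. Let $i$ be uniform on $I$ and independent of $g$. Set $X=(A\sigma)_i$, $Z=(Ag)_i$ and $c=\sqrt{2/\pi}$. Then $Z$ is standard normal. Since $\mathbb E[\sigma_jg_l]=cY_{jl}$, we have $\mathbb E[XZ]=c$. Part 1 gives $\|A\sigma\|^2\le N$, so $\mathbb EX^2\le2$.

Let $p=\Pr(|X|\ge1/2)$. Pointwise,

$$|XZ|\le\tfrac12|Z|+2|X|\,\mathbf 1_{\{|X|\ge1/2\}}+|X|\,(|Z|-2)_+ .$$

We have $\mathbb E|Z|=c$ and $\mathbb E(|Z|-2)_+^2=0.0115\ldots<0.012$. Taking expectations and using the Cauchy–Schwarz inequality,

$$c/2\le\sqrt{8p}+\sqrt{0.024}.$$

Hence $p\ge1/140$. The fraction of indices in $I$ with $|(A\sigma)_i|\ge1/2$ lies in $[0,1]$ and has mean $p$. It is therefore at least $1/150$ with probability at least $1/140-1/150=1/2100$. ∎

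The next lemma extracts a large principal submatrix of small norm.

**Lemma 4** (Bourgain–Tzafriri [11], with explicit constants). *Let $B$ be a real $N\times N$ matrix with zero diagonal. There is an index set $T$ with $\|B_T\|<1$ and $|T|\ge N/(1+8\|B\|^2)$.*

*Proof.* Let $M=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$, so that $\|M\|=\|B\|$. Group the two coordinates that belong to each index. Then $M$ is an $N\times N$ array of $2\times2$ blocks whose diagonal blocks vanish. Subscripts below refer to these blocks.

Call $T$ *admissible* if $I+M_T\succ0$, which is equivalent to $\|B_T\|<1$. For admissible $T$ define

$$\Phi(T)=(5/2)^{|T|}\det(I+M_T),\qquad P=(I+M_T)^{-1},\qquad Z_v=M_{v,T}PM_{T,v}\quad(v\notin T).$$

Since $\det(I+M_T)=\det(I-B_T^\top B_T)\le1$, we have $\Phi\le(5/2)^N$. Start from $T=\emptyset$, where $\Phi=1$, and apply the following moves for as long as possible.

- *Add $v$ if $\operatorname{tr}Z_v\le1/2$.* The Schur complement $I-Z_v$ is positive definite and has determinant at least $1/2$. The new set is admissible, and $\Phi$ grows by a factor of at least $5/4$.
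- *Remove $i$ if $\operatorname{tr}P_{ii}\ge4$.* This multiplies the determinant by $\det P_{ii}$. The Schur complement formula gives $P_{ii}\succeq I$, so $\det P_{ii}\ge\operatorname{tr}P_{ii}-1\ge3$. Thus $\Phi$ grows by a factor of at least $6/5$.

The process stops after at most $6N$ moves. At that point

$$\frac{N-|T|}{2}\le\sum_{v\notin T}\operatorname{tr}Z_v\le\|B\|^2\operatorname{tr}P\le4\|B\|^2|T|. \qquad∎$$

*Proof of Theorem 3.* Apply Lemma 3 to $G=K$ and $I=\{i:\mu_i\le2\}$, which has at least $n/2$ elements. We obtain signs $\sigma$ and a set $U\subseteq I$ with $|U|\ge n/300$ on which $|(A\sigma)_i|\ge1/2$. Part 1 of the lemma gives $\|A_U\|\le\sqrt2$. Lemma 4, applied to $10A_U$, gives $T_0\subseteq U$ with

$$\|A_{T_0}\|<1/10,\qquad|T_0|\ge|U|/1601 .$$

We now align the nodes of $T_0$ with their fields. Let $\sigma'_i=\operatorname{sign}(A\sigma)_i$ on $T_0$, and $\sigma'_i=\sigma_i$ elsewhere. The restriction $e$ of $A(\sigma'-\sigma)$ to $T_0$ satisfies $\|e\|^2\le4|T_0|/100$. Hence $|e_i|>3/10$ for at most $4|T_0|/9$ indices. The set

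$$T=\{i\in T_0:\ \sigma'_i(A\sigma')_i\ge1/5\}$$

therefore has size at least $\frac59\cdot\frac{n}{300\cdot1601}>10^{-6}n$.

Pin all other nodes according to $\sigma'$. On $T$ we have $d_i=\sigma_i'(K\sigma')_i\ge r_i/5$, so

$$\|\Delta^{-1}K_T\|\le5\|A_T\|<1/2 .$$

Theorem 1 shows that these inputs synchronize the network. ∎

### D. Signed couplings: Directed case

**Theorem 4.**

1. *Every directed network satisfies $\phi_2(K)\ge n^{2/3}/6000$.*
2. *There is an absolute constant $C$ such that, for every $n\ge2$, some directed network violates condition (a) for every choice of binary inputs with $|T|\ge Cn^{2/3}$.*

The exponent comes from the following balance. The inputs can give $N$ free nodes fields of about $N^{-1/2}$ times their total incoming weights, while the free nodes supply a fraction $N/n$ of those weights. The two quantities agree at $N=n^{2/3}$. Above this size, some free nodes can cancel the fields at a pair of other free nodes, and that pair can then oscillate.

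Part 2 needs two lemmas, which are proved in the Appendix. The first provides the oscillation.

**Lemma 5.** *There are absolute constants $\eta\in(0,1]$ and $H\ge1$ with the following property. Consider (1) with arbitrary real fields, on a set $W$ of at most $m$ nodes with all $|K_{ij}|\le2$. Suppose that $u,v\in W$ have $K_{uv}=1$ and $K_{vu}=-2$. Put $W'=W\setminus\{u,v\}$, and suppose that there are signs $s_j$ such that $s_jh_j\ge Hm$ for $j\in W'$ and*

$$\Big|h_u+\sum_{j\in W'}K_{uj}s_j+\frac14\Big|\le2\eta,\qquad\Big|h_v+\sum_{j\in W'}K_{vj}s_j-1\Big|\le2\eta .$$

*Then some trajectory does not satisfy $\dot\theta(t)\to0$.*

Let $m=\lceil n^{1/3}\rceil$. Divide $V$ into consecutive *blocks* of size $m$, the last possibly smaller. There are at most $2n^{2/3}$ blocks. The second lemma provides the couplings between blocks.

**Lemma 6.** *For all large $n$ there is a matrix $\Xi$ with $\Xi_{ij}=\pm1$ if $j$ lies in an earlier block than $i$, and $\Xi_{ij}=0$ otherwise, such that the following hold.*

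1. *$\|\Xi\|\le C_1\sqrt n$.*
2. *Let $Q\subseteq V$ have $|Q|\ge n^{2/3}$. Among the blocks $B$ lying after all of $Q$, all but at most $\ell=\lceil600\ln n\rceil$ satisfy*

$$\|\Xi_{B,Q}^\top y\|_1\ge\frac{|Q|}{32}\|y\|\qquad\text{for all }y\in\mathbb R^B. \tag{3}$$

*Proof of Theorem 4, part 1.* One node can always be left free, by matching the input signs to its row. So assume $n\ge27$, and put $N=\lfloor n^{2/3}/9\rfloor\ge n^{2/3}/18$. We verify the strict condition of Lemma 2. That condition is unchanged when rows are multiplied by positive numbers, so we may assume $\sum_j|K_{ij}|=1$ for every $i$.

A uniformly random set of $2N$ nodes has expected internal absolute weight at most $4N^2/n$. Fix a set meeting this bound. By Markov's inequality it contains a set $U$ of $N$ nodes with $\sum_{j\in U}|K_{ij}|\le4N/n$ for all $i\in U$.

Apply Lemma 3 to $G=K_{U,V}$. In part 1 of that lemma, take $x$ to be a sign vector that matches row $i$. This gives $1/r_i\le\sqrt N$. Part 2 then gives signs $\sigma$ and a set $T\subseteq U$ with $|T|\ge N/300\ge n^{2/3}/6000$, on which $|(K\sigma)_i|\ge1/(2\sqrt N)$.

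Pin all other nodes according to $\sigma$. Since $24N^{3/2}<n$, every $i\in T$ satisfies

$$|h_i|\ge\frac1{2\sqrt N}-\frac{4N}n>\frac{8N}n\ge2k_i. \qquad∎$$

*Proof of Theorem 4, part 2.* It suffices to treat large $n$, since enlarging $C$ makes the claim vacuous for bounded $n$. For distinct $i,j$ in the same block, let $K_{ij}=1$ if $i<j$ and $K_{ij}=-2$ if $i>j$. Between blocks, let $K_{ij}=\eta\,\Xi_{ij}$. No row is zero, and $\|K\|\le C_1\sqrt n+2m\le C_2\sqrt n$ for an absolute constant $C_2$. Fix binary inputs with $N=|T|\ge Cn^{2/3}$, where $C\ge10$ is chosen below.

*Step 1: a pair with small fields.* Take the shortest initial run of blocks that contains at least $N/4$ free nodes. Let $Q$ be the set of free nodes in this run, so that $N/4\le|Q|\le N/4+m$. Define $w\in\mathbb R^n$ by $w=\sigma$ on $S$, $w=0$ on $Q$, and $w=1$ on $T\setminus Q$. Since $\|Kw\|\le C_2n$, at most $N/4$ nodes have $|(Kw)_i|>2C_2n/\sqrt N$.

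Discard these nodes, the set $Q$, and the later blocks that violate (3). For large $n$, at least $N/2-(\ell+1)m\ge N/4$ free nodes remain. This exceeds the number of blocks, so two remaining nodes $u<v$ share a block $B$.

Put $W=T\cap B$ and $W'=W\setminus\{u,v\}$. For $i\in W$ let $g_i=\sum_{j\notin W}K_{ij}w_j$. Then

$$|g_u|,\ |g_v|\le2C_2n/\sqrt N+2m .$$

*Step 2: correcting the fields.* For $j\in W'$ choose a sign $s_j$ with $s_jg_j\ge0$. Define $y\in\mathbb R^W$ by $y_j=(H+2)ms_j$ on $W'$ and

$$y_u=-g_u-\sum_{j\in W'}K_{uj}s_j-\frac14,\qquad y_v=-g_v-\sum_{j\in W'}K_{vj}s_j+1 .$$

Then

$$\|y\|\le\frac{4C_2n}{\sqrt N}+O(m^{3/2})\le\frac{4C_2N}{C^{3/2}}+O(\sqrt n).$$

For a large absolute constant $C$ and large $n$, this is at most $\eta N/128\le\eta|Q|/32$. By (3), the convex set $K_{W,Q}[-1,1]^Q$ has support function at least $\eta|Q|/32$ in every unit direction. It therefore contains $y$.

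*Step 3: rounding.* Take a vertex of the polytope $\{x\in[-1,1]^Q:K_{W,Q}x=y\}$. At most $m$ of its coordinates lie in $(-1,1)$. Freeze the other coordinates, keep only the equations for $u$ and $v$, and pass to a vertex of the resulting polytope. At most two coordinates now lie in $(-1,1)$. Round them to nearest signs.

The result is a vector $x\in\{\pm1\}^Q$. It satisfies the equations for $u$ and $v$ with error at most $2\eta$. It differs from the first vertex in at most $m$ coordinates, so it satisfies the other equations with error at most $2m$. Hence the fields $g+K_{W,Q}x$ meet the hypotheses of Lemma 5.

*Step 4: the trajectory.* Start each node $j\in Q$ at the binary phase with cosine $x_j$. Start the other free nodes before $B$ at phase $0$. All nodes before $B$ then have binary phases and are influenced only by each other, so they never move. The nodes of $W$ consequently obey (1) with fields $g+K_{W,Q}x$. By Lemma 5, some initial state of $W$ violates (a). ∎

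## VI. Algorithm for Selecting Inputs in Undirected Networks

The proof of Theorem 3 is constructive. Algorithm 1 lists its steps.

**Algorithm 1.** *Input:* a symmetric network $K$. *Output:* an input set and its signs.

1. Compute $Y$, $A$ and $\mu$ from the convex programs in Lemma 3, with $G=K$.
2. Draw $g\sim\mathcal N(0,Y)$. Set $\sigma=\operatorname{sign}g$ and $U=\{i:\mu_i\le2,\ |(A\sigma)_i|\ge1/2\}$. Repeat until $|U|\ge n/300$.
3. Run the local search of Lemma 4 on $10A_U$ to obtain $T_0$.
4. Set $\sigma'_i=\operatorname{sign}(A\sigma)_i$ for $i\in T_0$, and $\sigma'_i=\sigma_i$ otherwise.
5. Return $S=V\setminus\{i\in T_0:\sigma'_i(A\sigma')_i\ge1/5\}$ with the signs $\sigma'$.

**Proposition 4.** *Given exact solutions in step 1, Algorithm 1 uses at most $2100$ Gaussian draws in expectation and at most $6n$ local moves. It returns synchronizing inputs with $|S|\le(1-10^{-6})n$.*

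*Proof.* Each draw succeeds with probability at least $1/2100$, by the proof of Lemma 3. The moves were counted in the proof of Lemma 4. The remaining claims follow from the proof of Theorem 3. ∎

## VII. Case Study: Identical versus Binary Inputs

The following network can be analyzed exactly. Its first $n-1$ nodes repel one another, and each is attracted to a hub.

**Theorem 5.** *Let $n\ge3$, $\gamma=n-3/2$ and $s=(1,\dots,1,-\gamma)$. Put $K_{ij}=-s_is_j$ for $i\ne j$. Then $\phi_1(K)=1$ and $\phi_2(K)\ge n-2$.*

*Proof.* Up to a constant, $E=\frac12|w|^2$, where $w=\sum_{i\in V}s_ie^{\mathrm i\theta_i}$. Call node $n$ the hub and the other nodes ordinary.

Suppose that identical inputs synchronize the network. Then $S\neq\emptyset$. The zero state has $w=1/2$. If the hub is at $0$ and $k\ge1$ ordinary nodes are at $\pi$, then $w=1/2-2k$. If the hub is at $\pi$, then some ordinary node is an input, and $w\ge1-(n-2)+\gamma=3/2$. So $0$ has the least energy among the binary states, and by Lemma 1 it must minimize $E$.

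The Hessian at $0$ is the form

$$x\mapsto\Big(\sum_{i\in T}s_ix_i\Big)^2-\frac12\sum_{i\in T}s_ix_i^2 .$$

It is negative for $x=(1,-1)$ on two ordinary nodes. It is also negative for $x=(\gamma,1)$ on an ordinary node and the hub. Hence $|T|\le1$. A single free ordinary node has field $1/2$, so $\phi_1(K)=1$ by Lemma 2.

Now pin node $1$ at $0$ and the hub at $\pi$, and leave the other nodes free. Then $w=1+\gamma+\sum_{i\in T}e^{\mathrm i\theta_i}$, and $\operatorname{Re}w\ge3/2$ everywhere. At a critical point each $e^{\mathrm i\theta_i}$ equals $\pm w/|w|$. So $1+\gamma$ is a real multiple of $w$, which shows that $w$ is real and the state is binary. If some free node $i$ is at $0$, then $\partial^2E/\partial\theta_i^2=1-w<0$. The only remaining critical point has all free nodes at $\pi$, and Lemma 1 applies. ∎

## VIII. Conclusions

We determined how many oscillators of a homogeneous Kuramoto network can be left free in the worst case. With identical inputs, a signed network may allow only one. With inputs at phases $0$ and $\pi$, the answer has order $n$ for signed undirected networks and order $n^{2/3}$ for signed directed networks.

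Several questions remain open. We did not optimize the constant in Theorem 3, and by Theorem 2 its best value is at most $1/3$. The extremal networks in Theorem 2 are disconnected for large $n$, so connected networks may admit better bounds. The trajectories constructed for Theorem 4 start in a set of measure zero, and we do not know the correct order for directed networks when only condition (b) is required. Input phases other than $0$ and $\pi$, and unequal natural frequencies, are not covered here.

## Appendix

This appendix proves Lemmas 5 and 6.

*Proof of Lemma 5.* First consider the vector field on the two-dimensional torus

$$F(x,y)=\Big(\sin(y-x)+\tfrac14\sin x,\ \ 2\sin(y-x)-\sin y\Big).$$

At a zero of $F$, put $\delta=\sin(y-x)$, so that $\sin x=-4\delta$ and $\sin y=2\delta$. The inequality $|\sin x|\le|\sin y|+|\sin(y-x)|$ gives $4|\delta|\le3|\delta|$. Hence the zeros are the four binary states. With $c_1=\cos x$ and $c_2=\cos y$, the Jacobian at such a state has

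$$\operatorname{tr}DF=c_1c_2+\tfrac14c_1-c_2,\qquad\det DF=c_1+\tfrac12c_2-\tfrac14c_1c_2 .$$

If $c_1=1$, both are positive. If $c_1=-1$, the determinant is negative. So all four zeros are hyperbolic and linearly unstable.

By compactness there are $\eta\in(0,1]$ and $C_0$ with the following property. Suppose that all entries of $F(x,y)$ and of $J_0-DF(x,y)$ are at most $4\eta$ in absolute value. Then the matrix $J_0$ has an eigenvalue with positive real part, and $\|(\mathrm i\omega I-J_0)^{-1}\|\le C_0$ for all real $\omega$. Fix

$$H>\max\{16/\eta,\ 16C_0+8\}.$$

Switch nodes of $W'$ so that all $s_j=1$. Let $\Omega$ be the set of states with $|\theta_j|\le\eta/m$ for all $j\in W'$. At a point of $\Omega$ with $\theta_j=\eta/m$,

$$\dot\theta_j\le-Hm\sin(\eta/m)+4+4\eta\le-H\eta/2+8<0 .$$

The opposite face is symmetric, so $\Omega$ is forward invariant.

On $\Omega$, the pair $(\dot\theta_u,\dot\theta_v)$ differs from $F(\theta_u,\theta_v)$ by at most $4\eta$ in each entry. Indeed, replacing the phases in $W'$ by $0$ costs at most $2\eta$, and the errors in the fields cost at most $2\eta$. The same bound holds for the derivatives with respect to $\theta_u$ and $\theta_v$.

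At an equilibrium in $\Omega$, split the Jacobian according to $\{u,v\}$ and $W'$:

$$J=\begin{pmatrix}J_0&J_{01}\\J_{10}&J_1\end{pmatrix}.$$

The block $J_0$ has the two properties stated above. The blocks $J_{01}$ and $J_{10}$ have norm at most $\sqrt{8m}$. The block $J_1$ is the sum of a diagonal matrix with diagonal entries at most $-Hm/2$ and a matrix of norm at most $4m$. Thus, for all real $\omega$,

$$\big\|(\mathrm i\omega I-J_0)^{-1}J_{01}(\mathrm i\omega I-J_1)^{-1}J_{10}\big\|\le\frac{8C_0}{H/2-4}<1 .$$

By the Schur complement formula, no eigenvalue meets the imaginary axis as the off-diagonal blocks are scaled from zero to their actual values. Hence $J$ is hyperbolic and has an eigenvalue with positive real part. The same holds trivially if $W'$ is empty.

The compact set $\Omega$ therefore contains finitely many equilibria, all linearly unstable. A trajectory in $\Omega$ with $\dot\theta\to0$ has a connected limit set consisting of equilibria, so it converges to one of them. By Proposition 2, this happens only for a null set of initial states. Since $\Omega$ has positive measure, the lemma follows. ∎

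*Proof of Lemma 6.* Choose the nonzero entries of $\Xi$ as independent uniform signs. By Proposition 3, part 1 holds with probability tending to one.

Fix a set $Q$ of size $p\ge n^{2/3}$, a later block $B$, and a unit vector $y\in\mathbb R^B$. The $p$ entries of $\Xi_{B,Q}^\top y$ are independent, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, each has absolute value at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, at least $p/8$ of them do, except with probability $e^{-p/128}$. Outside this event, $\|\Xi_{B,Q}^\top y\|_1\ge p/16$.

The map $y\mapsto\|\Xi_{B,Q}^\top y\|_1$ is $p\sqrt m$-Lipschitz. The unit sphere has a net of mesh $1/(32\sqrt m)$ with at most $(96\sqrt m)^m$ points. Hence (3) fails with probability at most

$$(96\sqrt m)^me^{-p/128}\le e^{-p/200}$$

for large $n$, because $m\ln m=o(n^{2/3})$.

These events are independent for different blocks. Also $\ell\le p$ for large $n$. The probability that some $Q$ has $\ell$ later blocks violating (3) is therefore at most

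$$\sum_{p\ge n^{2/3}}n^{p+\ell}e^{-p\ell/200}\le\sum_{p\ge n^{2/3}}n^{-p},$$

which tends to zero. ∎
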